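# Bounding the Length of Learned Weak Constraints in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the language bias needed to learn preferences in Answer Set Programming (ASP). In *Learning from Ordered Answer Sets*, weak constraints are learned from brave and cautious orderings of partial interpretations. We ask how many body literals must be allowed so that every consistent set of $m$ orderings can be respected. The answer does not depend on the number of atoms, and we determine it in three settings. It is exactly $\lfloor\log_2 m\rfloor+1$ for orderings that are brave or fully specified. It is $\Theta(\sqrt{m\log m})$ for cautious orderings when the background knowledge chooses its atoms freely. For arbitrary background knowledge it is exactly $m$. The middle bound rests on a polynomial of optimal degree that distinguishes Boolean matrices with a row of ones from those with a column of zeros.

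*Keywords:* Inductive Logic Programming, Preference Learning, Answer Set Programming, Polynomial Degree

## 1 Introduction

Inductive Logic Programming can learn preferences in a form that people can read. Law, Russo and Broda (2015) introduced a framework, $ILP_{LOAS}$, in which the learned preferences are ASP *weak constraints*. Its examples are ordered pairs of partial interpretations. A *brave* ordering asks for one correctly ranked pair of answer sets extending the two interpretations, while a *cautious* ordering asks for all such pairs to be ranked correctly.

Systems for this framework search a space fixed in advance, usually by limiting the number of literals in a rule. The journey planning experiments of Law et al. (2018b), for instance, allow three. Law et al. (2015) give conditions for solutions to exist in an unrestricted space, and observe that a restricted space may lose them. To our knowledge, the length needed to avoid this loss has not been studied.

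In this paper we determine that length as a function of the number of orderings. Three literals always suffice for seven brave orderings, but can fail for four cautious ones. Cautious orderings also make the answer depend on the background knowledge: adding hard constraints to a program of free choices raises the worst case from $\Theta(\sqrt{m\log m})$ to $m$. As a running example we use a variant of the interview timetabling problem of Law et al., in which an academic says which day they would rather have off.

Section 2 recalls the concepts we need, and Section 3 states the upper bounds. Section 4 gives the algorithm behind the hardest of them, and Section 5 gives tasks that attain them. We end with related and future work. All proofs are in the appendix.

## 2 Background

Throughout, $B$ is a finite function-free program of normal rules, choice rules and hard constraints, with answer sets $AS(B)$. A *weak constraint* has the form
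$$:\sim L_1,\ldots,L_k.\ [w@l,\ t_1,\ldots,t_o],$$
where the $L_i$ are literals. Its *length* is $k$. An answer set incurs the tuple $(w,l,t_1,\ldots,t_o)$ of each ground instance whose body it satisfies. Its cost at level $l$ is the sum of the weights $w$ of the distinct tuples it incurs at that level. It *dominates* another answer set if it is cheaper at the highest level where their costs differ.

A *partial interpretation* is a pair $e=\langle e^{inc},e^{exc}\rangle$ of sets of ground atoms. An answer set $A$ *extends* $e$ if $e^{inc}\subseteq A$ and $e^{exc}\cap A=\emptyset$. An ordering $\langle e,e'\rangle$ is *bravely respected* if some answer set extending $e$ dominates some answer set extending $e'$. It is *cautiously respected* if every answer set extending $e$ dominates every answer set extending $e'$.

We identify interpretations with Boolean vectors, so that a literal is a polynomial of degree one. Besides Hoeffding's inequality, we use two known results.

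**Fact 1** (Minsky and Papert 1969; see Sherstov 2018, Proposition 2.4). Let $f$ be a polynomial of degree $d$ in Boolean variables that are divided into blocks. The average of $f$ over inputs with $u_i$ ones in each block $i$ is given by a polynomial of degree at most $d$ in the $u_i$.

**Fact 2** (Buhrman et al. 1999; see de Wolf 2008). For $2^{-n}\le\varepsilon\le1/3$, a polynomial that is within $\varepsilon$ of the OR function on all of $\{0,1\}^n$ has degree $\Omega(\sqrt{n\log(1/\varepsilon)})$.

## 3 Learning with Short Weak Constraints

As in the ranking experiments of Law et al. (2015), our hypotheses contain only weak constraints, so they do not change the answer sets. Let $S_k$ be the set of safe weak constraints of length at most $k$ over the predicates and constants of $B$. They may be ground, and may have any integer weight and any non-negative level. Following Definition 2 of that paper, $t_1,\ldots,t_o$ are the terms of the body. Our results also hold if each constraint adds a fresh identifier to its tuple, as in that paper's appendix.

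**Definition 1.** A *ranking task* is a tuple $T=\langle B,O^b,O^c\rangle$, where $O^b$ and $O^c$ are finite sets of orderings, and each partial interpretation in them is extended by some answer set of $B$. A *solution* is a finite subset of some $S_k$ under which $O^b$ is bravely respected and $O^c$ is cautiously respected. If $T$ is solvable, its *width* is the least $k$ for which $S_k$ contains a solution.

**Example 1.** Let $B$ choose atoms `assign(s)` for the slots $mo_1,mo_2,tu_1,tu_2,we_1,we_2$, with hard constraints allowing at most one day without assignments. Two cautious orderings say that Monday off is better than Tuesday off, and that Tuesday off is better than Wednesday off. In particular, $\{tu_1,we_1\}$ must dominate $\{mo_1,we_1,we_2\}$, and $\{mo_1,mo_2,we_2\}$ must dominate $\{mo_2,tu_1\}$. The two winners together use the same slots as the two losers. Constraints of length one therefore give them the same total cost at every level, so the width is at least two.

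A function $f:AS(B)\to\mathbb R$ *solves* $T$ if the orderings are respected when "$A$ dominates $A'$" is read as $f(A)<f(A')$. We call $B$ *unary* if it has a single predicate, of arity one.

**Lemma 1.** (a) Every solvable task is solved by some function. (b) If a polynomial of degree at most $k$ solves $T$, then $T$ has width at most $k$. (c) If $B$ is unary, the converse of (b) holds.

**Theorem 1.** A ranking task with only cautious orderings is solvable if and only if they can be numbered $\langle e_1,e'_1\rangle,\ldots,\langle e_m,e'_m\rangle$ so that
$$\text{no answer set extends both } e_i \text{ and } e'_j \text{ when } i\le j. \tag{$*$}$$

**Example 2.** The orderings of Example 1 satisfy $(*)$ in the order given. One solution has, for each Monday slot $s$ and Tuesday slot $t$, the constraints `:~ assign(s).[1@1,s]` and `:~ assign(s), assign(t).[1@2,s,t]`. Its width is therefore two.

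We call a partial interpretation *full* if exactly one answer set extends it. We call $B$ *free* if $AS(B)=\{F\cup A: A\subseteq C\}$ for disjoint sets of atoms $F$ and $C$. The timetabling program of Law et al. is free, whereas that of Example 1 is not. We can now state the main result.

**Theorem 2.** Let $T$ be a solvable ranking task with at most $m$ orderings. Its width is at most

1. $\lfloor\log_2m\rfloor+1$, if all partial interpretations in $O^c$ are full;
2. $O(\sqrt{m\log m})$, if $B$ is free;
3. $m$, in every case.

Section 5 shows that all three bounds are tight.

Note that the convention on terms matters. If arbitrary tuples were allowed, then `:~ L.[-1@j]`, for every $j$ and every literal $L$ contradicting $e'_j$, would solve any task satisfying $(*)$. The shared tuple would hide a long disjunction.

## 4 Algorithm

We now describe the construction behind Theorem 2(2). When $B$ is free, $(*)$ gives a literal on which $e_i$ and $e'_j$ disagree whenever $i\le j$. Arrange these literals in a matrix. An answer set extending $e_i$ makes row $i$ true, and one extending $e'_j$ makes column $j$ false. This leads to the following statement.

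**Theorem 3.** For all sufficiently large $m$ there is a polynomial $g$ of degree $O(\sqrt{m\log m})$ such that, for $\varepsilon=1/(3m)$ and every $x\in\{0,1\}^{m\times m}$:

- $-\varepsilon\le g(x)\le1+\varepsilon$;
- $g(x)\ge1-\varepsilon$ if $x$ has a row of ones;
- $g(x)\le\varepsilon$ if $x$ has a column of zeros.

Adding up approximate indicators of the rows would not give a bounded polynomial, as many rows may be true at once. We instead obtain $g$ as the expected output of a *procedure*. This is a finite tree with polynomials in $x$ on its edges and leaves. For each Boolean $x$, the labels leaving a node form a probability distribution, and the label of the leaf reached is the output. The expected output is a polynomial, whose degree is at most the largest sum of degrees along a path. A random choice costs degree zero, and reading an entry costs degree one.

**Definition 2.** The rows and the columns are the two *sides*, and their members are *lines*. Row $i$ *kills* column $j$ if $x_{ij}=1$; otherwise column $j$ kills row $i$. A line is *perfect* if it kills every line of the other side.

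A *list* for a side is a sequence of lines of the other side. Its *survivors* are the lines of the side that no entry kills. We write $a_v$ for the indicator that $v$ survives, $N$ for the number of survivors, and $n_t$ for the number surviving the first $t$ entries (so $n_t=N$ beyond the end of the list). A list is *$h$-sharp* on $x$ if it has at most $h$ entries and
$$n_t\le m(2^{-t}+h^{-3})\quad\text{for all } t\ge0 .$$

Perfect lines always survive, so a side without survivors has no perfect line. The basic step tries to *draw* a random survivor. On a sharp list most lines are killed early, and this makes the cost of a draw independent of the length of the list.

**Lemma 2.** Let $h\ge1$ and $\lambda>0$. For every list with at most $h$ entries there are polynomials $\varphi$ and $q_v$, one for each line $v$ of the side, of degree at most $49\sqrt{m/\lambda}$, such that on every $x$:

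1. they are non-negative and sum to one;
2. $q_v$ is zero for non-survivors and takes the same value for all survivors;
3. if the list is $h$-sharp, then $N\varphi\le\lambda$.

A draw returns $v$ with probability $q_v$ and *fails* with probability $\varphi$. Set
$$\ell=\lceil2\log_2m\rceil,\qquad \lambda=\ell/1024,\qquad \psi_r(z)=\prod_{t=1}^r(1-z/t).$$

**Algorithm 1**

1. Sample $\ell^{51}$ rows and $\ell^{51}$ columns independently and uniformly, and read the submatrix they span. Find a side $U$ and a list $L_U$ for it, with at most $\ell$ entries, such that for every $t$ at most a fraction $2^{-t}$ of the sampled lines of $U$ survive the first $t$ entries. Let $V$ be the other side.
2. Append $\ell^7$ independent uniform lines of $V$ to $L_U$. Let $L_V$ be empty. From now on, use Lemma 2 with $h=\ell^8$ for $U$ and $h=7\ell$ for $V$.
3. Repeat the following round until $\ell$ draws from one side have failed, or $4\ell$ rounds have been *complete*.
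   - Draw from $U$. If this fails, end the round.
   - Append the drawn line to $L_V$, then draw from $V$. If this fails, end the round.
   - Append the drawn line to $L_U$. The round is complete.
4. If $4\ell$ rounds were complete, output $0$.
5. Let $X$ be the side with $\ell$ failures and $Y$ the other side. Let $a_v$ and $N$ refer to $L_X$. For $I\subseteq X$ with $|I|\le\ell$, let $\varphi_I$ and $N_I$ refer to $L_Y$ with $I$ appended. Put
$$E_I=\psi_{\ell-|I|}(N-|I|)\prod_{v\in I}a_v,\qquad Z_I=\varphi_I^{\ell}\,\psi_\ell(N_I),\qquad W=\sum_{1\le|I|\le\ell}E_IZ_I .$$
Output $W$ if $X$ is the rows, and $1-W$ if $X$ is the columns.

The intuition is as follows. Steps 1 and 2 make all later lists sharp. Each complete round shrinks the product of the two numbers of survivors, so one side $X$ soon has few left and its draws start to fail. Then $E_I$ picks out the set $I$ of its survivors, and $Z_I$ tests whether they kill everything left in $Y$. If $X$ still has many survivors, $W$ can be very large, but the $\ell$ failures were then unlikely enough to compensate. The algorithm is a means of constructing $g$, and its constants have not been optimised.

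## 5 Worst-Case Tasks

We give three families of tasks, all with unary background knowledge and only cautious orderings.

The *parity task* chooses freely among $k+1$ atoms, where $k=\lfloor\log_2m\rfloor$. It has $2^k\le m$ orderings of full interpretations. Each set of even size is preferred to the set obtained by changing the first atom.

The *tournament task* has players $0,\ldots,m$. For each pair of players, a freely chosen atom says which beats the other. The partial interpretation $c_i$ says that $i$ beats everyone else, and the orderings are $\langle c_{i-1},c_i\rangle$ for $1\le i\le m$.

The *day-off task* extends Example 1 to days $0,\ldots,m$ with $n$ slots each. Hard constraints allow at most one day without assignments. The partial interpretation $d_i$ excludes every slot of day $i$, and the orderings are $\langle d_{i-1},d_i\rangle$ for $1\le i\le m$.

**Theorem 4.** These tasks are solvable, and:

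1. the parity task has width $\lfloor\log_2m\rfloor+1$;
2. the tournament task has width $\Omega(\sqrt{m\log m})$;
3. the day-off task has width $m$ for all sufficiently large $n$, and width at least $m/2$ whenever $n\ge m^2$.

These bounds hold however many constraints, weights and levels are allowed, with or without variables. For instance, given enough slots, ranking the five weekdays as days off needs a constraint with four literals. Part 2 also shows that the degree in Theorem 3 is optimal up to a constant factor.

## 6 Related Work

Law et al. (2015) give separate necessary and sufficient conditions for solvability with unrestricted hypotheses. Later work adds contexts and noise, and studies complexity and generality (Law et al. 2016, 2018a, 2018b). These results do not bound the length of the weak constraints that a task needs.

Cautious and brave orderings correspond to the strong and opportunistic preferences of Kaci and van der Torre (2008), and Theorem 1 is a form of the usual acyclicity test. The link between short weighted formulas and low-degree utilities, used in Lemma 1, is well known (Chevaleyre et al. 2006). Gilbert et al. (2023) compute the least degree that fits given comparisons between fully specified alternatives. Our bound for that case uses a folklore interpolation argument and serves as a baseline. The contribution of this paper is the two tight bounds for partial examples.

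The closest work to Algorithm 1 concerns quantum algorithms for finding a sink or king in a tournament (Sun et al. 2004; Mande et al. 2023; Arora and Kumar 2026). They use $\sqrt m\,\mathrm{polylog}\,m$ queries, and so give polynomials of that degree (Beals et al. 2001). Theorem 3 allows any number of perfect lines, has error $O(1/m)$, and attains the optimal logarithmic factor.

We borrow several ideas. Elimination by randomly drawn survivors is used by Mande et al., and halving one side or the other recalls the clique versus independent set protocol of Yannakakis (1991). Lemma 2 is a polynomial form of the interleaved testing and amplification of Høyer et al. (2003). Treating small counts exactly while damping large ones follows Buhrman et al. (1999) and Sherstov (2018). The curve used for the bound $m/2$ in Theorem 4 is that of Minsky and Papert (1969).

## 7 Conclusion and Future Work

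We have determined how long weak constraints must be to respect $m$ consistent orderings. The length is logarithmic for brave or full examples, $\Theta(\sqrt{m\log m})$ for cautious examples over free background knowledge, and exactly $m$ in general. The first two upper bounds use unrestricted integer weights, and none of the three limits the number of constraints. It remains to find how length trades against these two resources, and whether width exactly $m$ can be forced with polynomially many atoms.

## Appendix A Proofs

### A.1 Proof of Lemma 1

(a) Let $P^l(A)$ be the cost at level $l$ under a solution, and let $M\ge1$ bound all $|P^l(A)|$. As these costs are integers, $f=\sum_l(2M+1)^lP^l$ satisfies $f(A)<f(A')$ exactly when $A$ dominates $A'$.

(b) Make the polynomial multilinear, drop its constant term, and fix a witnessing pair for each brave ordering. The requirements are now finitely many strict inequalities. We can therefore perturb the coefficients to distinct rationals and scale them to distinct integers. Turn each monomial into a ground weak constraint at level $0$, with its coefficient as weight. The tuples are distinct, so the cost equals the polynomial.

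(c) Let $p$ be the predicate. A ground tuple arising from $S_k$ contains at most $k$ constants of $B$. Every ground body with that tuple mentions only atoms $p(c)$ for those constants $c$. Whether the tuple is incurred thus depends on at most $k$ atoms. Hence each $P^l$, and the function in (a), has degree at most $k$. ∎

### A.2 Proof of Theorem 1

Suppose $f$ solves the task. Number the orderings so that $\theta_i=\max\{f(A):A\text{ extends }e_i\}$ is non-decreasing. An answer set extending $e_i$ and $e'_j$, with $i\le j$, would have $f(A)\le\theta_i\le\theta_j<f(A)$. This proves $(*)$.

Conversely, assume $(*)$. Let $\nu_i(A)$ count the inclusions and exclusions of $e_i$ that $A$ violates. It has degree at most one. For $M\ge1$ put
$$f=\sum_{t=1}^mM^t\,\nu_1\nu_2\cdots\nu_t .$$
If $A$ extends $e_i$, the terms with $t\ge i$ vanish, so $f(A)=O(M^{i-1})$ as $M\to\infty$. If $A'$ extends $e'_i$, then $(*)$ gives $\nu_1(A'),\ldots,\nu_i(A')\ge1$, so $f(A')\ge M^i$. For large $M$, this polynomial of degree at most $m$ solves the task, and Lemma 1(b) applies. ∎

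### A.3 Proof of Theorem 2

Take a function $f$ solving $T$. Replace each brave ordering by a cautious ordering of full interpretations describing a witnessing pair. The new task is solved by $f$, and its solutions solve $T$. We may therefore assume that there are exactly $m$ orderings, all cautious and numbered as in $(*)$. Part 3 now follows from A.2.

*Part 1.* We claim that every real function on a set $S$ of fewer than $2^{k+1}$ Boolean vectors agrees with a polynomial of degree at most $k$. We use induction on $|S|$, the case $|S|\le1$ being clear. Otherwise $k\ge1$, and there is a literal $L$ whose set $S_1$ of satisfying vectors has $1\le|S_1|\le|S|/2<2^k$. By induction, interpolate on $S\setminus S_1$ by $p$ of degree at most $k$. Then interpolate the remaining error on $S_1$ by $q$ of degree at most $k-1$. The polynomial $p+Lq$ proves the claim.

The orderings involve at most $2m$ answer sets, and $2m<2^{k+1}$ for $k=\lfloor\log_2m\rfloor+1$. Interpolate $f$ on them and apply Lemma 1(b).

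*Part 2.* By part 3 we may assume that $m$ is large. For $i\le j$, both $e_i$ and $e'_j$ have extensions, but no common one. As $B$ is free, some literal $L_{ij}$ is true in all extensions of $e_i$ and false in all extensions of $e'_j$.

For $1\le t\le m$, let $x^t(A)$ be the matrix whose entry $(i,j)$ is the value of $L_{\min(i,t),\max(j,t)}$ in $A$. Put $G(A)=\sum_tg(x^t(A))$, with $g$ from Theorem 3.

If $A$ extends $e_i$, then row $i$ of $x^t(A)$ is all ones for every $t\ge i$, so $G(A)\ge m-i+1-\frac13$. If $A'$ extends $e'_i$, then column $i$ of $x^t(A')$ is all zeros for every $t\le i$, so $G(A')\le m-i+\frac13$. Thus $-G$ solves the task, and $\deg G\le\deg g$. ∎

### A.4 Proof of Lemma 2

The functions $a_v$ and $N$ have degree at most $h$, and $n_t$ has degree at most $t$. Let $K=\lceil\log_3h\rceil$, so that $h\le3^K<3h$. Define
$$w_0=\frac1{32m},\qquad y_s=w_sn_{4s},\qquad w_{s+1}=w_s(3-4y_s)^2,\qquad y=w_KN .$$

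*Range and degree.* All $w_s$ are non-negative, and $y_0=1/32$. If $y_s=\sin^2\theta$, then
$$0\le y_{s+1}\le y_s(3-4y_s)^2=\sin^23\theta\le1 .$$
So on every input, all $y_s$ and $y$ lie in $[0,1]$. From $\deg w_{s+1}\le3\deg w_s+8s$ we get
$$\deg w_K\le3^K\sum_{s\ge0}8s\,3^{-s-1}=2\cdot3^K<6h .$$
Hence $y$ and $a_vw_K$ have degree at most $7h$.

*Sharp lists.* Since $w_s\le9^sw_0$, an $h$-sharp list has
$$\sum_{s<K}y_s\le\frac1{32}\sum_{s<K}9^s(16^{-s}+h^{-3})\le\frac1{32}\Big(\frac{16}7+\frac98\Big)<\frac18 .$$
For such a list it follows that
$$w_K=9^Kw_0\prod_{s<K}\Big(1-\frac{4y_s}3\Big)^2\ge9^Kw_0\Big(1-\frac83\cdot\frac18\Big)\ge\frac{h^2}{48m}.$$

*The draw.* Let $D=\lceil\sqrt{48m/\lambda}\,/h\rceil$. Let $\Phi$ be the Fejér polynomial of degree $D-1$ given by
$$\Phi(\sin^2\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2 .$$
We have $\Phi(0)=1$, and for $z\in[0,1]$ we have $0\le\Phi(z)\le1$ and $z\Phi(z)\le D^{-2}$. So $\Gamma(z)=(1-\Phi(z))/z$ is a polynomial, non-negative on $[0,1]$.

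Put $\varphi=\Phi(y)$ and $q_v=a_vw_K\Gamma(y)$. Properties 1 and 2 follow, because $\sum_vq_v=y\Gamma(y)=1-\varphi$. The degrees are at most $7h(D-1)\le49\sqrt{m/\lambda}$. For a sharp list,
$$N\varphi=\frac{y\Phi(y)}{w_K}\le\frac{48m}{D^2h^2}\le\lambda .\qquad∎$$

### A.5 Proof of Theorem 3

Let $g$ be the expected output of Algorithm 1. Throughout, $m$ is sufficiently large.

*Step 1 is possible.* Work in the sampled matrix, counting lines with multiplicity, and start with an empty list for each side. Suppose both sides have survivors. In each pair of opposite survivors exactly one kills the other. So some survivor kills at least half of the opposite survivors, and we append it to their list. Continue until one side has no survivors, and call that side $U$. Each entry of its list at least halved its survivors, so the list has at most $51\log_2\ell+1\le\ell$ entries.

*Degree.* There are at most $6\ell$ rounds. Even with $I$ appended, $L_U$ has at most $\ell^8$ entries and $L_V$ at most $7\ell$, so Lemma 2 applies. A path reads at most $\ell^{102}$ entries and makes at most $12\ell$ draws, each of degree $O(\sqrt{m/\ell})$. The output has degree at most $2\ell^9+\ell\cdot O(\sqrt{m/\ell})$. Hence $\deg g=O(\sqrt{m\ell})$.

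*Good starts.* Fix $x$. Call the outcome of steps 1 and 2 *good* if:

- the list from step 1 has $n_t\le m(2^{-t}+\ell^{-24})$ for all $t$; and
- every line of $U$ surviving step 2 kills all but at most $m(7\ell)^{-3}$ lines of $V$.

By Hoeffding's inequality, the fraction of survivors of a fixed list exceeds the sampled fraction by more than $\ell^{-24}$ with probability at most $\exp(-2\ell^3)$. There are at most $2(m+1)^\ell=\exp(O(\ell^2))$ lists of length at most $\ell$. A line of $U$ that is killed by more than $m(7\ell)^{-3}$ lines survives step 2 with probability at most $\exp(-\ell^4/343)$. By union bounds, the start is bad with probability at most $\exp(-\ell^3)$.

After a good start, every list used for $U$ is $\ell^8$-sharp. Every list used for $V$ whose first entry survived step 2 is $7\ell$-sharp. This covers all draws in step 3. It also covers the list defining $Z_I$ whenever $I\ne\emptyset$ and $E_I\neq0$, since $I$ then consists of survivors.

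*The output.* We have $\psi_r(0)=1$, $\psi_r(z)=0$ for $z=1,\ldots,r$, and $|\psi_r(z)|\le\binom zr$ for integers $z>r$. So if $N\le\ell$, then $E_I$ is $1$ when $I$ is the set of survivors of $X$, and $0$ otherwise. If $N>\ell$, then
$$\sum_I|E_I|\le\sum_{r=0}^\ell\binom Nr\binom{N-r}{\ell-r}=2^\ell\binom N\ell\le(6N/\ell)^\ell. \tag{1}$$
Likewise, $Z_I=1$ if $N_I=0$, and $Z_I=0$ if $1\le N_I\le\ell$. If $N_I>\ell$ and the list is sharp, then
$$|Z_I|\le(\lambda/N_I)^\ell(3N_I/\ell)^\ell\le2^{-\ell}. \tag{2}$$
Without sharpness we still have $|Z_I|\le m^\ell$. Thus every output has absolute value $\exp(O(\ell^2))$.

Let $J=\{1\}$ if $x$ has a perfect row, $J=\{0\}$ if it has a perfect column, and $J=[0,1]$ otherwise. The *error* of a run is the distance from its output to $J$. This distance is convex, so it suffices to show that the expected error is $O(m^{-2})$. Recall that $2^{-\ell}\le m^{-2}$. We distinguish four kinds of run.

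*Runs with a bad start.* These contribute at most $\exp(O(\ell^2)-\ell^3)=O(m^{-2})$.

*Runs ending in step 4.* Suppose a round starts with $a\ge1$ survivors in $U$ and $b$ in $V$. For a survivor $u\in U$, let $b_u$ count the survivors that kill it. For a survivor $v\in V$, let $z_v$ count the survivors that kill it.

The round can draw $u$ and then $v$ only if $v$ kills $u$. This has probability at most $1/(ab_u)$, and leaves $z_v$ survivors in $U$ and $b_u$ in $V$. Count the new product of the numbers of survivors as zero if the round is not complete. Its expectation is then at most
$$\sum_u\sum_{v\text{ kills }u}\frac{z_vb_u}{ab_u}=\frac1a\sum_vz_v(a-z_v)\le\frac{ab}4 .$$

The product starts at no more than $m^2$, never increases, and is at least $1$ at the start of a complete round. Fix $4\ell$ round numbers and apply the bound to the first $4\ell-1$ of them. By Markov's inequality, all $4\ell$ rounds are complete with probability at most $m^24^{1-4\ell}$. There are at most $2^{6\ell}$ choices of round numbers. So these runs have probability at most $4m^24^{-\ell}\le4m^{-2}$, and each has error at most $1$.

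*Runs with a good start, ending in step 5 with $N\le\ell$.* Let $I$ be the set of survivors of $X$. Then $W=Z_I$, or $W=0$ if $I$ is empty. By (2) and the values preceding it, $W$ is within $2^{-\ell}$ of $0$ or $1$. If $X$ has a perfect line, that line is in $I$, so $N_I=0$ and $W=1$. If $Y$ has a perfect line, it survives every list, so $|W|\le2^{-\ell}$. In all cases the error is at most $2^{-\ell}$.

*Runs with a good start, ending in step 5 with $N>\ell$.* By (1) and (2), the error is at most $3(6N/\ell)^\ell$. Fix a side and a set $R$ of $\ell$ round numbers. For $t\in R$, put $\xi_t=6N_t/\ell$ if the start is good and round $t$ contains a failed draw from that side, made when it had $N_t$ survivors. Otherwise put $\xi_t=0$.

By Lemma 2(3), the expectation of $\xi_t$ given everything before round $t$ is at most $6\lambda/\ell$. Therefore $\mathbb E\prod_{t\in R}\xi_t\le(6\lambda/\ell)^\ell$. Survivors are never added, so each run of this kind satisfies $(6N/\ell)^\ell\le\prod_{t\in R}\xi_t$ for its own side $X$ and set $R$ of failures. Summing over both sides and all $R$, these runs contribute at most
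$$3\cdot2\cdot2^{6\ell}(6/1024)^\ell\le6\cdot2^{-\ell}.$$

The expected error is thus $O(m^{-2})$, which is below $1/(3m)$ for large $m$. ∎

### A.6 Proof of Theorem 4

The tasks are solved, respectively, by the parity of the answer set, the number of the player who beats everyone, and the number of the day off. (Use any value where these are undefined.) Every function of Boolean variables is a polynomial, so the tasks are solvable by Lemma 1(b). By Theorem 2 and Lemma 1(c), it remains to bound from below the degree of a polynomial $f$ solving each task.

*Part 1.* Summing the required inequalities gives $\sum_A(-1)^{|A|}f(A)<0$. This sum vanishes for any monomial that omits one of the $k+1$ atoms. So $\deg f\ge k+1$.

*Part 2.* Let $n=m-1\ge6$. Let $\alpha_i$ and $\beta_i$ be the least and greatest values of $f$ on extensions of $c_i$, so that $\beta_{i-1}<\alpha_i$. Shift and scale $f$ so that $\beta_0=0$ and $\alpha_m=1$. The intervals $[\alpha_i,\beta_i]$ for $1\le i\le n$ are then disjoint subsets of $(0,1)$. Writing $\mu=\frac1n\sum_{i=1}^n\alpha_i$, we obtain
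$$\frac1n\sum_{i=1}^n\beta_i\le\mu+\frac1n .$$
Choose $j=0$ if $\mu\ge\frac12$, and $j=m$ otherwise. Any average of $f$ over extensions of $c_j$ is at distance at least $\frac12$ from $\mu$.

Given $y\in\{0,1\}^n$ and an order $\sigma$ on $\{1,\ldots,n\}$, line up the players as follows. First come those with $y_i=1$, in the order $\sigma$. Next come $j$ and then $m-j$. Last come those with $y_i=0$, in the order $\sigma$. Let earlier players beat later ones.

For fixed $\sigma$, each atom depends on at most two bits of $y$. So $f$ becomes a polynomial in $y$ of degree at most $2\deg f$. Average it over $\sigma$ and over all permutations of the bits of $y$, and call the result $P$.

For $y=0$ the first player is $j$, so $|P(0)-\mu|\ge\frac12$. For $y\ne0$ the first player is uniform on $\{1,\ldots,n\}$, so $\mu\le P(y)\le\mu+\frac1n$. Hence
$$1-\frac{P(y)-\mu}{P(0)-\mu}$$
is within $2/n$ of the OR function. Fact 2 gives $\deg f=\Omega(\sqrt{m\log m})$.

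*Part 3.* Apply Fact 1 with the days as blocks. It gives a polynomial $p_n(u_0,\ldots,u_m)$ of degree at most $\deg f$. For $u,u'\in\{0,\ldots,n\}^{m+1}$ and $1\le i\le m$,
$$p_n(u)<p_n(u')\quad\text{if } u_{i-1} \text{ is the only zero of } u \text{ and } u'_i \text{ is the only zero of } u'. \tag{3}$$

Suppose that $\deg p_n\le m-1$ for infinitely many $n$. The polynomial $p_n(nz)-p_n(0)$ is non-zero by (3), so we can scale it by a positive number to make its coefficient vector a unit vector. A subsequence converges to a non-zero polynomial $q$, of degree at most $m-1$, with $q(0)=0$.

Let $Q_i=\{z\in[0,1]^{m+1}:z_i=0\}$. Every point of $Q_i$ is a limit of points $u/n$ whose only zero is $u_i$. So (3) gives $q(z)\le q(z')$ for $z\in Q_{i-1}$ and $z'\in Q_i$. The origin lies in every $Q_i$. Hence $q\le0$ on $Q_0,\ldots,Q_{m-1}$, and $q\ge0$ on $Q_1,\ldots,Q_m$.

Thus $q$ vanishes on $Q_1,\ldots,Q_{m-1}$ and is divisible by $z_1\cdots z_{m-1}$. By its degree, $q=\gamma z_1\cdots z_{m-1}$ for a constant $\gamma$. The point $(0,1,\ldots,1)$ gives $\gamma\le0$, and the point $(1,\ldots,1,0)$ gives $\gamma\ge0$. So $q=0$, a contradiction. The width is therefore $m$ for all large $n$.

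Finally, let $n\ge m^2$. List the days in a zigzag order $\pi(0)<\pi(1)>\pi(2)<\cdots$. Define $u(t)$ by $u(t)_{\pi(s)}=(t-s)^2$, and put $r(t)=p_n(u(t))$, so that $\deg r\le2\deg f$. For $t=0,\ldots,m$, the only zero of $u(t)$ is on day $\pi(t)$. By (3) and transitivity, $r(t+1)-r(t)$ alternates strictly in sign for $t=0,\ldots,m-1$. It is therefore a non-zero polynomial with at least $m-1$ roots. Hence $\deg r\ge m$, and $\deg f\ge m/2$. ∎
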